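\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wto}{\rightharpoonup}

\title{A short proof of the existence of Stackelberg boundary controls for the heat equation with a globally Lipschitz $C^1$ nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Villa \cite{Villa} on the hierarchical control of the heat equation with a globally Lipschitz $C^1$ nonlinearity vanishing at zero. A boundary follower drives the state to rest at least Carleman-weighted cost, and a boundary leader minimizes a weighted quadratic functional. As in \cite{Villa}, ties between optimal followers are decided in favor of the leader. We show that an optimal pair exists and satisfies a linear estimate. Ekeland's principle turns the classical Carleman inequality into a bound on the distance to the null-controlled trajectories. This one bound gives the follower, the estimate, and the stability of optimal followers under weak limits. The proof also covers a leader acting inside the domain.
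\end{abstract}

\section{Introduction and main results}

We study a semi-linear heat equation driven by two controls. The leader is chosen first, and the follower is an optimal reply to it. In \cite{AFS,AFdS} the controllability objective belongs to the leader. Calsavara, Fern\'andez-Cara, de Teresa and Villa \cite{CFTV} assigned it to the follower and treated the semi-linear problem with distributed controls. Villa \cite{Villa} considered the semi-linear problem with boundary controls. Our purpose is to simplify the proof of the existence theorem of that paper.

Let $\Omega\subset\mathbb{R}^n$ be a bounded domain with $C^2$ boundary $\Gamma$ and outer normal $\nu$. Let $\gamma\neq\emptyset$ and $\sigma$ be disjoint relatively open subsets of $\Gamma$. For $T>0$ put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We assume throughout that
\begin{equation}\label{hypF}
F\in C^1(\mathbb{R}),\qquad F(0)=0,\qquad M:=\sup|F'|<\infty .
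\end{equation}
Given $y_0\in L^2(\Omega)$, the leader $v$ and the follower $f$ determine the state $y$ through
\begin{equation}\label{sys1}
\left\{\begin{array}{lll}
y_t-\Delta y+F(y)=0 & \text{in} & Q,\\
y=f1_\gamma+v1_\sigma & \text{on} & \Sigma,\\
y(0)=y_0 & \text{in} & \Omega.
\end{array}\right.
\end{equation}
The weights $\varrho,\varrho_0,\varrho_*$ of \cite{Villa}, recalled in Section \ref{prelim}, tend to infinity as $t\to T$. They define the weighted $L^2$ spaces
\begin{gather*}
\Y=\{y:\varrho y\in L^2(Q)\},\qquad
\F=\{f:\varrho_0f\in L^2(\gamma\times(0,T))\},\\
\V=\{v:\varrho_*v\in L^2(\sigma\times(0,T))\}.
\end{gather*}

\begin{definition}
Fix $\alpha\ge0$, an open set $\Omega_d\subset\Omega$ and $y_d\in L^2(Q_d)$, where $Q_d=\Omega_d\times(0,T)$. The costs of the follower and of the leader are
\begin{align}
S(v;f)&=\frac12\int_Q\varrho^2|y|^2+\frac12\int_{\gamma\times(0,T)}\varrho_0^2|f|^2\ \in[0,\infty],\label{defS}\\
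P(v;f)&=\frac\alpha2\int_{Q_d}|y-y_d|^2+\frac12\int_{\sigma\times(0,T)}\varrho_*^2|v|^2.\label{defP}
\end{align}
\end{definition}

If $S(v;f)$ is finite, then $y(T)=0$ (see Section \ref{prelim}). The \textbf{Stackelberg strategy} has two stages.
\begin{enumerate}
\item For each $v\in\V$, the follower takes $f[v]$ in the set of optimal null controls
\[
\Phi[v]=\Big\{f\in\F:\ S(v;f)=\inf_{g\in\F}S(v;g)<\infty\Big\}.
\]
\item The leader seeks $\hat v\in\V$ such that
\begin{equation}\label{leader}
P(\hat v;f[\hat v])=\inf_{v\in\V}P(v;f[v]).
\end{equation}
\end{enumerate}

\begin{remark}\label{ties}
The set $\Phi[v]$ is not known to be a singleton. Following \cite[Lemma 2.2]{Villa}, we minimize $P$ over the whole graph
\[
\G=\{(v,f):\ v\in\V,\ f\in\Phi[v]\}.
\]
If $(\hat v,\hat f)$ is a minimizer and $f[\hat v]=\hat f$, then \eqref{leader} holds however $f[v]\in\Phi[v]$ is chosen for $v\ne\hat v$.
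\end{remark}

We also consider a leader acting on an open set $\omega\subset\Omega$:
\begin{equation}\label{sys2}
\left\{\begin{array}{lll}
y_t-\Delta y+F(y)=v1_\omega & \text{in} & Q,\\
y=f1_\gamma & \text{on} & \Sigma,\\
y(0)=y_0 & \text{in} & \Omega.
\end{array}\right.
\end{equation}
In this case $\V$ is replaced by $\tilde\V=\{v:\varrho_0v\in L^2(\omega\times(0,T))\}$, and \eqref{defP} by
\begin{equation}\label{defP2}
P(v;f)=\frac\alpha2\int_{Q_d}|y-y_d|^2+\frac12\int_{\omega\times(0,T)}\mu^2|v|^2,
\qquad \mu=\varrho_0\ \text{ or }\ \mu=\varrho_* .
\end{equation}
Both choices of $\mu$ occur in \cite{Villa}, and we allow either.

\subsection{Main results and plan of the paper}

The following statements contain Theorems 1.1 and 1.2 of \cite{Villa}, where $F$ is assumed to be $C^2$.

\begin{theorem}\label{main1}
Let $T>0$ and assume \eqref{hypF}. Let the weights satisfy \eqref{weights} and \eqref{rhostar}, with the parameters $\lambda$ and $s$ large as in \eqref{large}. For every $y_0\in L^2(\Omega)$, all the sets $\Phi[v]$, $v\in\V$, are nonempty, and $P$ attains its minimum over $\G$ at some $(\hat v,\hat f)\in\V\times\F$. In particular, $\hat v$ solves \eqref{leader} with $f[\hat v]=\hat f$. The corresponding solution $\hat y$ of \eqref{sys1} belongs to $\Y$, satisfies $\hat y(T)=0$, and
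\begin{equation}\label{estimate}
\|\hat f\|_\F+\|\hat y\|_\Y\le C\big(\|\hat v\|_\V+\|y_0\|_{L^2(\Omega)}\big),
\end{equation}
with $C$ independent of $y_0$, $y_d$ and $\alpha$.
\end{theorem}

\begin{theorem}\label{main2}
Under the same hypotheses, the conclusions of Theorem \ref{main1} hold for the system \eqref{sys2} and the cost \eqref{defP2}, with $\tilde\V$ in place of $\V$.
\end{theorem}

The proof in \cite{Villa} starts from a Carleman inequality and a fourth-order variational problem for the linear equation. A semi-linear null control is then found by Schauder's theorem, using $H^{1/2,1/4}$ regularity and a compactness theorem in fractional spaces. The estimate comes from a Dubovitskii--Milyutin optimality system and an absorption argument. Finally, the weak closedness of $\G$ is argued separately.

We also start from the classical Carleman inequality, and deduce from it a single statement, Proposition \ref{error}: \emph{the distance from any pair $(y,f)$ to the set of null-controlled trajectories is at most a constant times its residual in the equation.} At the pair $(0,0)$, this gives null controllability and \eqref{estimate} together. At a translate of an optimal pair, it gives the weak closedness of $\G$. No fixed point theorem, fractional regularity or optimality system is needed.

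The translation also fills a gap. For a sequence $v_k\wto v$, the proof of \cite[Lemma 2.2]{Villa} uses one fixed control $\tilde f$ as a competitor for every $v_k$. But a null control for $v$ need not be a null control for $v_k$, and then $S(v_k;\tilde f)=\infty$. In Lemma \ref{closed} the competitor moves with $v_k$.

The devices that we combine are known in other settings. Proposition \ref{error} is a bound of Lyusternik--Graves type, and its derivation from the variational principle follows Ioffe \cite{Ioffe} and Ekeland \cite{Ek2}. For the semi-linear heat equation with one distributed control, Lemoine, Mar\'in-Gayte and M\"unch \cite[Section 3]{LMM} showed that a null control of the linearized equation is a descent direction for the weighted residual. We use the same direction. The translation in Lemma \ref{closed} is the ``quadratic trick'' of the theory of rate-independent systems \cite{MR}. For general existence results in bilevel control see \cite{MW}; Theorem 3.5 there requires a weakly upper semicontinuous follower cost or a finite-dimensional leader, and neither is available here.

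Section \ref{prelim} states the classical results that we quote and derives one weighted inequality. Theorem \ref{main1} is proved in Section \ref{bdry} and Theorem \ref{main2} in Section \ref{inner}.

\subsection{Preliminaries}\label{prelim}

For $a\in L^\infty(Q)$ write $L_a^*p=-p_t-\Delta p+ap$. Our test functions form the Hilbert space
\[
W=\{p\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)):\ p(T)=0\}.
\]
We use two standard facts \cite{LM,Simon}.
\begin{itemize}
\item[(W1)] If $\|a\|_\infty\le M$, then $L_a^*:W\to L^2(Q)$ is an isomorphism, and $\|p\|_W\le C\|L_a^*p\|_{L^2(Q)}$ with $C=C(\Omega,T,M)$.
\item[(W2)] The map $p\mapsto p(0)$ is bounded from $W$ to $L^2(\Omega)$. The map $p\mapsto(p,\partial_\nu p)$ is compact from $W$ to $L^2(Q)\times L^2(\Sigma)$.
\end{itemize}
The compactness follows from the Aubin--Lions embedding of $W$ into $L^2(0,T;H^1(\Omega))$ and the trace inequality $\|\partial_\nu p\|_{L^2(\Gamma)}^2\le C\|p\|_{H^1(\Omega)}\|p\|_{H^2(\Omega)}$.

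As usual for Dirichlet data in $L^2(\Sigma)$, the solution of \eqref{sys1} is defined by transposition. It is the unique $y\in L^2(Q)$ such that
\begin{equation}\label{transp}
\int_Q\big(yL_0^*p+F(y)p\big)+\int_\Sigma(f1_\gamma+v1_\sigma)\,\partial_\nu p-\int_\Omega y_0\,p(0)=0
\qquad\forall p\in W.
\end{equation}
Since $y_t\in L^2(0,T;H^{-2}(\Omega))$, we have $y\in C([0,T];H^{-2}(\Omega))$.

\begin{proposition}[Ekeland's principle {\cite[Theorem 1.1]{Ek1}}]\label{ekeland}
Let $X$ be a Banach space, $\phi:X\to[0,\infty)$ continuous, $u\in X$ and $\varepsilon>0$. There is $\bar u\in X$ such that
\[
\varepsilon\|\bar u-u\|\le\phi(u),\qquad
\phi(\bar u)\le\phi(\bar u+w)+\varepsilon\|w\|\quad\forall w\in X.
\]
\end{proposition}

We now define the weights. Fix a Fursikov--Imanuvilov function $\eta\in C^2(\overline\Omega)$, that is, one with $\eta\ge0$ and $\nabla\eta\ne0$ in $\overline\Omega$, and $\partial_\nu\eta\le0$ on $\Gamma\setminus\gamma$. Fix $\ell\in C^2([0,T])$ with $\ell\ge T^2/4$ on $[0,T/2]$ and $\ell(t)=t(T-t)$ on $[T/2,T]$. For $\lambda,s>0$ put
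\begin{equation}\label{weights}
\begin{gathered}
\beta=e^{4\lambda\|\eta\|_\infty}-e^{\lambda(2\|\eta\|_\infty+\eta)}>0,\qquad
\xi=\ell^{-1}e^{\lambda(2\|\eta\|_\infty+\eta)},\\
\varrho=e^{s\beta/\ell},\qquad
\varrho_0=(s\xi)^{-3/2}\lambda^{-2}\varrho,\qquad
\varrho_2=(s\xi)^{1/2}\varrho .
\end{gathered}
\end{equation}
The weight $\varrho_*$ is any continuous function on $(0,T)$ such that, for some $c>0$,
\begin{equation}\label{rhostar}
\varrho_*(t)\ge c\,\varrho_2(x,t)\quad\text{in }Q.
\end{equation}
No formula for $\varrho_*$ is given in \cite{Villa}; the domination \eqref{rhostar} is used there just before Lemma 1.2.

Let $\bar\xi$ and $\bar\varrho$ be defined like $\xi$ and $\varrho$, with $t(T-t)$ in place of $\ell(t)$ on all of $(0,T)$. The only result of control theory that we quote is the following inequality for the heat operator.

\begin{proposition}[Carleman inequality \cite{FI,Im}]\label{carleman}
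There is $\lambda_0>0$ such that for each $\lambda\ge\lambda_0$ there are $s_0,C_0>0$ with
\begin{equation}\label{carl}
s^3\int_Q\bar\xi^{\,3}\bar\varrho^{-2}|p|^2\le
C_0\Big(\int_Q\bar\varrho^{-2}|p_t+\Delta p|^2
+s\int_{\gamma\times(0,T)}\bar\xi\,\bar\varrho^{-2}|\partial_\nu p|^2\Big)
\end{equation}
for all $s\ge s_0$ and $p\in W$.
\end{proposition}

From now on we fix
\begin{equation}\label{large}
\lambda\ge\lambda_0,\qquad s\ge s_0,\qquad (4s/T^2)^3\ge4C_0M^2 .
\end{equation}
(The parameter $s$ also depends on $M$ in \cite[proof of Proposition 2.2]{Villa}.) Constants $C$ may depend on the geometry, $T$, $M$ and the weights, and on nothing else.

We have $1\le C\varrho_0$, $\varrho_0\le C\varrho$ and $\varrho\le C\varrho_*$, so each weighted space embeds continuously in the unweighted $L^2$ space. Moreover, \emph{a solution $y\in\Y$ satisfies $y(T)=0$}. Otherwise, continuity in $H^{-2}(\Omega)$ would bound $\|y(t)\|_{L^2(\Omega)}$ away from zero near $T$, where $\min_x\varrho^2(x,t)$ is not integrable.

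For $p\in W$ set
\[
\|p\|_a^2=\int_Q\varrho^{-2}|L_a^*p|^2+\int_{\gamma\times(0,T)}\varrho_0^{-2}|\partial_\nu p|^2 .
\]

\begin{lemma}\label{obs}
There is $K>0$ such that, for all $p\in W$ and all $a$ with $\|a\|_\infty\le M$,
\[
\|p\|_0+\|\varrho_0^{-1}p\|_{L^2(Q)}+\|\varrho_*^{-1}\partial_\nu p\|_{L^2(\Sigma)}+\|p(0)\|_{L^2(\Omega)}\le K\|p\|_a .
\]
\end{lemma}

\begin{proof}
Insert $|p_t+\Delta p|^2\le2|L_a^*p|^2+2M^2|p|^2$ in \eqref{carl}. Since $\bar\xi\ge4/T^2$, condition \eqref{large} lets us absorb the term in $|p|^2$. For $t\ge T/2$ the barred and unbarred weights agree, and $\xi\varrho^{-2}\le C\varrho_0^{-2}$. For $t\le T/2$ the functions $\bar\varrho^{-2}$, $\bar\xi\bar\varrho^{-2}$, $\varrho$ and $\varrho_0$ are bounded. Hence
\begin{equation}\label{late}
\|\varrho_0^{-1}p\|_{L^2(\Omega\times(T/2,T))}\le C\|p\|_a .
\end{equation}

Let $b=s\max\beta$. Define a Lipschitz function of time by $\theta=\ell^{1/2}e^{-b/\ell}$ on $[T/2,T)$ and $\theta=\theta(T/2)$ on $[0,T/2]$. Then
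\[
\varrho_*^{-1}\le C\theta,\qquad \theta\le C\varrho^{-1},\qquad |\theta'|\le C\varrho_0^{-1}1_{\{t>T/2\}} .
\]
The first inequality is \eqref{rhostar} at a maximum point of $\beta$. The other two follow from $e^{-b/\ell}\le\varrho^{-1}$ and $|\theta'|\le C\ell^{-3/2}e^{-b/\ell}$. By (W1) and \eqref{late},
\[
\|\theta p\|_W\le C\|\theta L_a^*p-\theta'p\|_{L^2(Q)}\le C\|p\|_a .
\]
By (W2), this bounds $\varrho_*^{-1}\partial_\nu p$ and $p(0)$. It also bounds $p$ in $L^2(\Omega\times(0,T/2))$, so \eqref{late} extends to $Q$. Finally, $\|p\|_0\le\|p\|_a+M\|\varrho^{-1}p\|_{L^2(Q)}\le C\|p\|_a$.
\end{proof}

\section{Boundary controls}\label{bdry}

We treat the state and the follower as one unknown in the Hilbert space $X=\Y\times\F$, whose elements we write as $u=(y,f)$ or $w=(z,g)$. Let $E$ be the dual of the normed space $(W,\|\cdot\|_0)$. For $\|a\|_\infty\le M$ define $A_a:X\to E$ and $J:\Y\to E$ by
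\[
\langle A_aw,p\rangle=\int_Q zL_a^*p+\int_{\gamma\times(0,T)}g\,\partial_\nu p,
\qquad
\langle Jh,p\rangle=\int_Q hp .
\]
The operator $A_0$ is bounded by the Cauchy--Schwarz inequality, $J$ is bounded by Lemma \ref{obs}, and $A_aw=A_0w+J(az)$. For the linear equation we need only the usual duality argument.

\begin{proposition}\label{linear}
If $\|a\|_\infty\le M$ and $r\in E$, there is $w\in X$ with $A_aw=r$ and $\|w\|_X\le K\|r\|_E$.
\end{proposition}

\begin{proof}
Put $B_ap=(\varrho^{-2}L_a^*p,\ \varrho_0^{-2}\partial_\nu p|_{\gamma\times(0,T)})\in X$. Then $\|B_ap\|_X=\|p\|_a$ and $\langle A_aw,p\rangle=(w,B_ap)_X$. By Lemma \ref{obs}, $B_ap\mapsto\langle r,p\rangle$ is a well-defined linear functional on $B_aW$, of norm at most $K\|r\|_E$. Take for $w$ its Riesz representative in the closure of $B_aW$.
\end{proof}

\subsection{The semi-linear case}

For any $u=(y,f)\in X$ and $v\in\V$, define the \emph{residual} $R(u,v)$ by letting $\langle R(u,v),p\rangle$ be the left-hand side of \eqref{transp}. By Lemma \ref{obs} and $|F(y)|\le M|y|$, it belongs to $E$, and
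\begin{equation}\label{R0}
\|R(0,v)\|_E\le K\big(\|v\|_\V+\|y_0\|_{L^2(\Omega)}\big).
\end{equation}
Its increments do not involve the leader:
\begin{equation}\label{incr}
R(u+w,v)-R(u,v)=A_0w+J\big(F(y+z)-F(y)\big).
\end{equation}
In particular, $R(\cdot,v)$ is Lipschitz. As $\tau\to0$, the quotient $(F(y+\tau z)-F(y))/\tau$ tends to $F'(y)z$ pointwise and is dominated by $M|z|$, so it converges in $\Y$. Therefore
\begin{equation}\label{deriv}
R(u+\tau w,v)=R(u,v)+\tau A_{F'(y)}w+o(\tau)\quad\text{in }E.
\end{equation}

Let $Z(v)=\{u\in X:R(u,v)=0\}$. Its elements are exactly the pairs $(y,f)$ that solve \eqref{sys1} with $S(v;f)<\infty$, and for them $S(v;f)=\frac12\|u\|_X^2$. Thus \emph{the optimal followers $f\in\Phi[v]$, paired with their states, are the elements of least norm of $Z(v)$.}

\begin{proposition}\label{error}
For every $v\in\V$ and $u\in X$ there is $\bar u\in Z(v)$ with
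\[
\|\bar u-u\|_X\le2K\|R(u,v)\|_E .
\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{ekeland} with $\phi=\|R(\cdot,v)\|_E$ and $\varepsilon=1/(2K)$. The resulting point $\bar u=(\bar y,\bar f)$ satisfies the stated bound. It remains to show that $r=R(\bar u,v)$ vanishes.

By Proposition \ref{linear} there is $w$ with $A_{F'(\bar y)}w=-r$ and $\|w\|_X\le K\|r\|_E$. By \eqref{deriv}, as $\tau\downarrow0$,
\[
\|r\|_E\le\phi(\bar u+\tau w)+\varepsilon\tau\|w\|_X
\le(1-\tau)\|r\|_E+\frac\tau2\|r\|_E+o(\tau).
\]
Hence $r=0$.
\end{proof}

The next two lemmas show that trajectories, and then optimal trajectories, pass to weak limits.

\begin{lemma}\label{compact}
Let $u_k=(y_k,f_k)\in Z(v_k)$, with $u_k\wto u=(y,f)$ in $X$ and $v_k\wto v$ in $\V$. Then $y_k\to y$ in $L^2(Q)$ and $u\in Z(v)$.
\end{lemma}

\begin{proof}
Let $p_k\in W$ solve $L_0^*p_k=y_k-y$. By (W1), $p_k\wto0$ in $W$. By (W2), $p_k\to0$ in $L^2(Q)$, $\partial_\nu p_k\to0$ in $L^2(\Sigma)$, and $p_k(0)\wto0$ in $L^2(\Omega)$. Since $F(y_k)$, $f_k$ and $v_k$ are bounded in $L^2$, testing the equation of $y_k$ with $p_k$ gives
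\[
\int_Qy_k(y_k-y)=\int_\Omega y_0\,p_k(0)-\int_QF(y_k)p_k-\int_\Sigma(f_k1_\gamma+v_k1_\sigma)\,\partial_\nu p_k\longrightarrow0 .
\]
Also $\int_Qy(y_k-y)\to0$, so $y_k\to y$ in $L^2(Q)$. Then $F(y_k)\to F(y)$ in $L^2(Q)$, and we may pass to the limit in \eqref{transp} for each fixed $p$.
\end{proof}

\begin{lemma}\label{closed}
In the situation of Lemma \ref{compact}, if each $u_k$ has least norm in $Z(v_k)$, then $u$ has least norm in $Z(v)$.
\end{lemma}

\begin{proof}
By Lemma \ref{compact}, $u\in Z(v)$ and, after passing to a subsequence, $y_k\to y$ a.e. Write an arbitrary element of $Z(v)$ as $u+w$, with $w=(z,g)\in X$. We compare $u_k$ with $u_k+w$.

The residuals $R(u_k,v_k)$, $R(u,v)$ and $R(u+w,v)$ vanish. Subtracting \eqref{incr} at $(u,v)$ from \eqref{incr} at $(u_k,v_k)$ therefore gives
\[
R(u_k+w,v_k)=Jh_k,\qquad h_k=F(y_k+z)-F(y_k)-F(y+z)+F(y).
\]
Now $h_k\to0$ a.e. and $|h_k|\le2M|z|$, with $z\in\Y$. By dominated convergence, $h_k\to0$ in $\Y$. By Proposition \ref{error}, the distance from $u_k+w$ to $Z(v_k)$ tends to zero. The minimality of $u_k$ then yields
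\[
\|u_k\|_X\le\|u_k+w\|_X+o(1).
\]
The sequence $(u_k)$ is bounded, so we may square and cancel $\|u_k\|_X^2$ to obtain $0\le2(u_k,w)_X+\|w\|_X^2+o(1)$. Since $u_k\wto u$,
\[
0\le2(u,w)_X+\|w\|_X^2=\|u+w\|_X^2-\|u\|_X^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
\textbf{Step 1: the follower.} Fix $v\in\V$. By Proposition \ref{error} at the point $0$, and by \eqref{R0}, the set $Z(v)$ contains an element $u$ with
\begin{equation}\label{bound}
\|u\|_X\le2K^2\big(\|v\|_\V+\|y_0\|_{L^2(\Omega)}\big).
\end{equation}
By Lemma \ref{compact}, $Z(v)$ is weakly sequentially closed in the Hilbert space $X$, so it has an element of least norm. Thus $\Phi[v]\neq\emptyset$, and every element of least norm satisfies \eqref{bound}.

\textbf{Step 2: the leader.} Let $(v_k,f_k)\in\G$ be a minimizing sequence for $P$, with states $y_k$, and put $u_k=(y_k,f_k)$. Since $P(v;f)\ge\frac12\|v\|_\V^2$, the sequence $(v_k)$ is bounded in $\V$. By \eqref{bound}, $(u_k)$ is bounded in $X$. Along a subsequence, $v_k\wto\hat v$ and $u_k\wto\hat u=(\hat y,\hat f)$. By Lemma \ref{closed}, $\hat u$ has least norm in $Z(\hat v)$. That is, $(\hat v,\hat f)\in\G$ and its state is $\hat y$.

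The right-hand side of \eqref{defP} is convex and continuous in $(y,v)\in\Y\times\V$, hence weakly lower semicontinuous. Therefore
\[
P(\hat v;\hat f)\le\liminf_{k\to\infty}P(v_k;f_k)=\inf_\G P .
\]
Remark \ref{ties} gives \eqref{leader}. Finally, $\hat y(T)=0$ because $\hat y\in\Y$, and \eqref{estimate} follows from \eqref{bound}.
\end{proof}

\begin{remark}
Although the proof does not use it, the representation of the follower also follows from Proposition \ref{error}. Let $u=(y,f)$ have least norm in $Z(v)$, and put $a=F'(y)$. If $w\perp B_aW$, then $A_aw=0$, so $R(u+\tau w,v)=o(\tau)$ by \eqref{deriv}. Hence $\|u\|_X\le\|u+\tau w\|_X+o(\tau)$ for both signs of $\tau$, which forces $(u,w)_X=0$. Thus $u$ lies in the closure of $B_aW$. In other words,
\[
y=\varrho^{-2}L^*_{F'(y)}p,\qquad f=\varrho_0^{-2}\partial_\nu p|_{\gamma\times(0,T)}
\]
for some $p$ in the completion of $(W,\|\cdot\|_a)$; compare \cite[Proposition 2.2]{Villa}.
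\end{remark}

\section{Inner leader control}\label{inner}

\begin{proof}[Proof of Theorem \ref{main2}]
For \eqref{sys2}, the term $\int_{\sigma\times(0,T)}v\,\partial_\nu p$ in \eqref{transp}, and hence in $R$, becomes $-\int_{\omega\times(0,T)}vp$. The form of this term and of the leader's cost entered Section \ref{bdry} in three places.

The first is \eqref{R0}. It holds with $\tilde\V$ in place of $\V$ because, by Lemma \ref{obs},
\[
\Big|\int_{\omega\times(0,T)}vp\Big|\le\|v\|_{\tilde\V}\,\|\varrho_0^{-1}p\|_{L^2(Q)}\le K\|v\|_{\tilde\V}\,\|p\|_0 .
\]

The second is Lemma \ref{compact}. Now $v_k\wto v$ in $L^2(\omega\times(0,T))$ and $p_k\to0$ in $L^2(Q)$. So $\int_{\omega\times(0,T)}v_kp_k\to0$, and the new term passes to the limit for fixed $p$.

The third is Step 2 of the proof of Theorem \ref{main1}. For either choice of $\mu$, the right-hand side of \eqref{defP2} is a convex function from $\Y\times\tilde\V$ to $[0,\infty]$. It is lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. It is finite when $v=0$, so $\inf_\G P<\infty$. Since $\varrho_0\le C\mu$, we have $\|v\|_{\tilde\V}^2\le CP(v;f)$, so minimizing sequences are bounded.

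Identity \eqref{incr} is unchanged, and the rest of Section \ref{bdry} applies word for word.
\end{proof}

\section{Conclusions and further problems}

The argument rests on two features of the problem. The linearized equations are controllable with a constant that does not depend on the state, which gives Proposition \ref{error}. The leader enters the equation additively and the follower minimizes a Hilbert norm, which gives the two cancellations in Lemma \ref{closed}.

Our results concern existence and the estimate, as do Theorems 1.1 and 1.2 of \cite{Villa}. We do not claim uniqueness of the optimal pair, and we have not reproved the leader's optimality system or the extension to $F(y,\nabla y)$ discussed in that paper. The superlinear problem proposed in \cite[Section 4]{Villa} would need a further idea: when $F'$ is unbounded, both the uniform constant $K$ and the domination $|h_k|\le2M|z|$ are lost.

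\end{document}
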